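# On the Optimality Gap of Differentially Private Federated Learning with Multiple Base Stations: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we revisit the convergence theorem of Tavangaran, Chen, Yang, da Silva Jr., and Poor for federated learning with multiple base stations, user scheduling, and differential privacy noise. We give a short, self-contained proof with the same constants, valid for every schedule. The proof uses a single quadratic upper bound on the optimality gap and expresses the scheduling error through the distance between two points of a ball. It needs neither a sample-by-sample expansion of the error nor separate lemmas relating the gradient norm to the gap. The same computation yields a sharper contraction factor. Furthermore, an example shows that the bound can hold with equality.

## I. Introduction

In Federated Learning (FL) over a wireless network, the server rarely performs an exact gradient step. Only some users obtain a resource block, which biases the update. Moreover, these users add noise to their gradients to achieve Differential Privacy (DP). In [1, Theorem 1], the authors bounded the joint effect of these two errors on the optimality gap of a system with multiple base stations. Their scheduler and noise optimizer are built on this bound.

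The proof in [1] adapts the analysis in [2]. The underlying argument appears in the work of Friedlander and Schmidt [3, Lemma 2.1 and Section 3.1], where the noiseless recursion is obtained with the same constants. Their argument, supplemented by the variance of the noise, is the simplest complete earlier proof known to us. Similar analyses are common in wireless FL; see for example [4], [5]. In [6], a sharper recursion was derived for general biased gradients. That work takes the bound on the bias as a hypothesis and requires its relative part to be smaller than one, so it does not cover every schedule.

The route through [3] consists of four separate estimates, in addition to the noise variance:

1. An upper quadratic model of the loss is expanded at the perturbed update.
2. A lower quadratic model is minimized, which gives the Polyak–Łojasiewicz (PL) inequality.
3. The upper model is minimized, which gives a reverse PL inequality.
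4. The scheduling error is written as two reweighted sums of sample gradients and bounded term by term.

In this paper, we use only the upper model and complete its square once. The first three estimates then reduce to locating the minimum value of this one quadratic. That value is nonnegative because the model lies above the gap, and one substitution bounds it from above. The fourth estimate reduces to the diameter of a ball.

The individual tools are classical. Testing a model on the segment between the iterate and the minimizer is a technique of Nesterov [7]; see also [8, Proposition 2.2]. Comparing the mean of a subset with that of its complement is standard in robust statistics, e.g., [9]. Our contribution is the shorter derivation obtained by combining these tools. No result from the cited works is used in the proof.

*Notation:* Bold letters stand for vectors and matrices, $\|\cdot\|$ is the Euclidean norm, and $\boldsymbol I_d$ is the $d\times d$ identity matrix. We abbreviate $\sum_{s\in\mathcal S}\sum_{i\in\mathcal U_s}$ by $\sum_{s,i}$.

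## II. System Model

This section recalls the part of the model in [1] on which the theorem depends. A main server is connected to a finite set $\mathcal S$ of base stations, and station $s$ serves a finite set $\mathcal U_s$ of users. User $i\in\mathcal U_s$ holds $K_{s,i}\ge1$ samples $\boldsymbol x_{s,i}^{(k)}$.

### A. Differential Privacy Model

In round $t$, user $i\in\mathcal U_s$ masks its gradient with a noise vector

$$\boldsymbol n_{s,i}^{(t)}\sim\mathcal N(\boldsymbol 0,\sigma_{s,i}^2\boldsymbol I_d).$$

These vectors are independent across users and rounds, and independent of the initial model.

### B. Federated Learning Model

A fixed schedule sets $a_{s,i}=1$ for participating users and $a_{s,i}=0$ for the others. The total number of samples and the number of scheduled samples are

$$K:=\sum_{s,i}K_{s,i},\qquad K_{\mathrm a}:=\sum_{s,i}K_{s,i}a_{s,i}>0.$$

Let $l(\boldsymbol w,\boldsymbol x)$ be the loss of the model $\boldsymbol w\in\mathbb R^d$ on the sample $\boldsymbol x$, and let $\lambda$ be the step size.

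**Algorithm 1** (round $t$ of the scheme in [1]).

1. Each scheduled user receives the global model $\boldsymbol w^{(t)}$ and computes

$$\boldsymbol w_{s,i}^{(t+1)}:=\boldsymbol w^{(t)}-\lambda\bigg(\frac1{K_{s,i}}\sum_{k=1}^{K_{s,i}}\nabla l(\boldsymbol w^{(t)},\boldsymbol x_{s,i}^{(k)})+\boldsymbol n_{s,i}^{(t)}\bigg).\tag{1}$$

2. Each base station with a scheduled user averages its local models with weights proportional to $K_{s,i}a_{s,i}$.
3. The main server averages the results with weights proportional to $\sum_{i\in\mathcal U_s}K_{s,i}a_{s,i}$.

The weights in the last step cancel the normalizations at the base stations, so the new global model is

$$\boldsymbol w^{(t+1)}=\sum_{s,i}\frac{K_{s,i}a_{s,i}}{K_{\mathrm a}}\,\boldsymbol w_{s,i}^{(t+1)}.\tag{2}$$

## III. Convergence Analysis

The quantity to be minimized is the average loss over all samples, scheduled or not:

$$f(\boldsymbol w):=\frac1K\sum_{s,i}\sum_{k=1}^{K_{s,i}}l(\boldsymbol w,\boldsymbol x_{s,i}^{(k)}).$$

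The hypotheses below are Assumptions 2–6 of [1]. Here $0<\mu\le L$, and the inequalities are required for all $\boldsymbol w,\boldsymbol w'\in\mathbb R^d$.

**Assumption 1.** The function $f$ attains its minimum at a point $\boldsymbol w^*$.

**Assumption 2.** $\|\nabla f(\boldsymbol w')-\nabla f(\boldsymbol w)\|\le L\|\boldsymbol w'-\boldsymbol w\|$.

**Assumption 3.** $f(\boldsymbol w')\ge f(\boldsymbol w)+\nabla f(\boldsymbol w)^\intercal(\boldsymbol w'-\boldsymbol w)+\frac\mu2\|\boldsymbol w'-\boldsymbol w\|^2$.

**Assumption 4.** The function $f$ is of class $C^2$, with $\mu\boldsymbol I_d\preceq\nabla^2f(\boldsymbol w)\preceq L\boldsymbol I_d$.

**Assumption 5.** For some $\xi_1\ge0$ and $\xi_2\ge1$, every training sample $\boldsymbol x$ satisfies

$$\|\nabla l(\boldsymbol w,\boldsymbol x)\|^2\le\xi_1+\xi_2\|\nabla f(\boldsymbol w)\|^2.$$

We write $F(\boldsymbol w):=f(\boldsymbol w)-f(\boldsymbol w^*)\ge0$ for the optimality gap and set

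$$\beta:=\frac1K\sum_{s,i}K_{s,i}(1-a_{s,i}),\qquad\theta:=4\xi_2\beta^2.$$

Thus $\beta$ is the fraction of samples left out by the schedule.

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–5, every round of Algorithm 1 with $\lambda=1/L$ satisfies*

$$\mathbb E\big[F(\boldsymbol w^{(t+1)})\big]\le C_1\,\mathbb E\big[F(\boldsymbol w^{(t)})\big]+C_2+C_3,$$

*where $\mathbb E$ averages over the DP noise and*

$$C_1=1-\frac\mu L+\theta,\qquad C_2=\frac{2\xi_1\beta^2}{L},\qquad C_3=\frac d{2L}\sum_{s,i}\Big(\frac{K_{s,i}a_{s,i}}{K_{\mathrm a}}\sigma_{s,i}\Big)^2.$$

*Proof:* See the Appendix. ∎

In [1], the choice $\lambda=1/L$ is made inside the proof. We include it in the statement because the bound can fail for any other step size (Section IV).

The proof turns on one number, the minimum $Q^*$ of the quadratic model at the current iterate $\boldsymbol w$. It bounds the expected next gap by

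$$Q^*+\theta\big(F(\boldsymbol w)-Q^*\big)+C_2+C_3,\qquad\text{where}\quad 0\le Q^*\le\Big(1-\frac\mu L\Big)F(\boldsymbol w).$$

The two bounds on $Q^*$ are equivalent to the reverse PL and PL inequalities in [3]. Here both are read off from the quadratic that already controls the update.

Since the displayed expression is affine in $Q^*$, it is largest at an endpoint of this interval. Hence Theorem 1 remains true with $C_1$ replaced by

$$\widetilde C_1:=\max\Big\{\theta,\;1-(1-\theta)\frac\mu L\Big\}\le C_1.\tag{3}$$

For $\theta<1$, this recovers the factor in [6]. It is smaller than one throughout that range, whereas $C_1<1$ requires $\theta<\mu/L$.

## IV. An Example with Equality

The following example is not needed for the proof, but it clarifies the scope of the theorem. Let $\beta<1/2$ and $f(\boldsymbol w)=\frac L2\|\boldsymbol w\|^2$. Give each scheduled sample the loss $f/(1-2\beta)$ and each unscheduled sample the loss $-f/(1-2\beta)$. These losses average to $f$. Assumptions 1–5 hold with $\xi_1=0$, $\xi_2=(1-2\beta)^{-2}$, and any $\mu\in(0,L]$.

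For $\lambda=1/L$, one round multiplies the model by $-2\beta/(1-2\beta)=-\sqrt\theta$ and adds independent centered noise with second moment $2C_3/L$. Therefore,

$$\mathbb E\big[F(\boldsymbol w^{(t+1)})\big]=\theta\,\mathbb E\big[F(\boldsymbol w^{(t)})\big]+C_3.$$

So Theorem 1 holds with equality when $\mu=L$, and the factor (3) is attained in this family whenever $\theta\ge1$.

The example also explains why the bound $Q^*\ge0$ is needed. The last step in [1] invokes only the PL inequality, which gives the factor $1-(1-\theta)\mu/L$ when $\theta\le1$. For $\theta>1$ and $\mu<L$, that factor is smaller than $\theta$ and is violated by the example. The stated constant $C_1$ is nevertheless correct, and the proof in the Appendix covers all values of $\theta$ at once.

Finally, take $\beta=0$, $\mu=L$, and no noise, so that $C_1=C_2=C_3=0$. A step of size $\lambda$ multiplies the gap by $(1-\lambda L)^2$. The bound at a nonzero model therefore forces $\lambda=1/L$.

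## V. Conclusion

A short proof of the optimality gap bound in [1] has been given, with unchanged constants and no restriction on the schedule. Apart from the variance of the noise, it consists of one completed square, one test point, and the diameter of a ball. The sharper factor (3) has been obtained from the same computation.

## Appendix

### Proof of Theorem 1

Condition on $\boldsymbol w^{(t)}=\boldsymbol w$, denote the conditional expectation by $\mathbb E_t$, and put $\boldsymbol g:=\nabla f(\boldsymbol w)$. By Taylor's theorem and Assumption 4, every $\boldsymbol h\in\mathbb R^d$ satisfies

$$0\le F(\boldsymbol w+\boldsymbol h)\le Q(\boldsymbol h):=F(\boldsymbol w)+\boldsymbol g^\intercal\boldsymbol h+\frac L2\|\boldsymbol h\|^2=Q^*+\frac{\|\boldsymbol g+L\boldsymbol h\|^2}{2L},\tag{4}$$

where $Q^*:=F(\boldsymbol w)-\|\boldsymbol g\|^2/(2L)$ is the minimum of $Q$. With $\boldsymbol z:=\boldsymbol w^*-\boldsymbol w$, it follows that

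$$0\le Q^*\le Q\Big(\frac\mu L\boldsymbol z\Big)=F(\boldsymbol w)+\frac\mu L\Big(\boldsymbol g^\intercal\boldsymbol z+\frac\mu2\|\boldsymbol z\|^2\Big)\le\Big(1-\frac\mu L\Big)F(\boldsymbol w),\tag{5}$$

where the last step is Assumption 3 with $\boldsymbol w'=\boldsymbol w^*$.

Let $\boldsymbol u$ and $\boldsymbol v$ be the means of $\nabla l(\boldsymbol w,\boldsymbol x)$ over the scheduled and the unscheduled samples, respectively, with $\boldsymbol v:=\boldsymbol u$ if $\beta=0$. Then $\boldsymbol g=\boldsymbol u+\beta(\boldsymbol v-\boldsymbol u)$. By Assumption 5, all sample gradients, and hence both means, lie in a ball of squared radius $\xi_1+\xi_2\|\boldsymbol g\|^2$.

By (1) and (2), $\boldsymbol w^{(t+1)}=\boldsymbol w-(\boldsymbol u+\boldsymbol n)/L$, where $\boldsymbol n:=\sum_{s,i}K_{s,i}a_{s,i}\boldsymbol n_{s,i}^{(t)}/K_{\mathrm a}$. Independence gives $\mathbb E_t[\boldsymbol n]=\boldsymbol 0$ and $\mathbb E_t\|\boldsymbol n\|^2=2LC_3$. Taking $\boldsymbol h=-(\boldsymbol u+\boldsymbol n)/L$ in (4), we obtain

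$$
\begin{aligned}
\mathbb E_t\big[F(\boldsymbol w^{(t+1)})\big]
&\le Q^*+\frac{\beta^2}{2L}\|\boldsymbol v-\boldsymbol u\|^2+C_3\\
&\le Q^*+\frac{2\beta^2}{L}\big(\xi_1+\xi_2\|\boldsymbol g\|^2\big)+C_3&&\text{(diameter of the ball)}\\
&=Q^*+\theta\big(F(\boldsymbol w)-Q^*\big)+C_2+C_3&&\text{(definition of }Q^*)\\
&\le C_1F(\boldsymbol w)+C_2+C_3&&\text{(by (5))}.
\end{aligned}
$$

Averaging over $\boldsymbol w^{(t)}$ proves the theorem. ∎
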